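\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Stat}{Stat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\slope}{|\partial F|}

\title{Last-iterate convergence for nonconvex ADMM\\ without restricted strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized ADMM is often applied to problems $\min\{f(x)+g(y):Ax+By=c\}$ in which $f$ and $g$ are neither convex nor smooth. Barber and Sidky showed that its averaged iterates have squared error $O(1/t+\eps^2)$ under a restricted strong convexity (RSC) condition with tolerance $\eps$, imposed at infeasible as well as feasible points. We weaken this condition and remove the averaging, assuming Slater's condition and bounded curvature of the linearized terms. RSC is replaced by an error bound at feasible points only. With a large fixed penalty $\sigma$, the last iterate converges linearly up to squared error $O(\sigma^{-2}+\eps^2)$. With a linearly growing penalty, its squared error is $O(1/t^2+\eps^2)$. With no error bound at all, the unmodified algorithm comes within $\delta$ of a $\delta$-stationary point in $O(\delta^{-3})$ iterations. Explicit examples show that the order $\sigma^{-2}$ is sharp and that Slater's condition cannot be omitted.
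\end{abstract}

\section{Introduction}

This paper concerns the alternating direction method of multipliers (ADMM) for the problem
\begin{equation}\label{eq:problem}
\text{minimize } f(x)+g(y)\quad\text{subject to}\quad Ax+By=c,
\end{equation}
when both $f$ and $g$ may be nonconvex and nondifferentiable. Two instances are quantile regression with a nonconvex penalty and regularized reconstruction in spectral computed tomography (CT).

Barber and Sidky \cite{BS} proved a global guarantee for this setting. Under restricted strong convexity (RSC), the running average of the iterates approaches a target point, with squared error $O(1/t)$ up to a tolerance. They asked whether RSC can be relaxed, and whether some strengthening of it would make averaging unnecessary.

We show that, under standard regularity conditions, one can drop the averaging and weaken RSC at the same time. It suffices that subgradients of the constrained objective are not small far from the target. If the penalty is allowed to grow, the rate also improves to $O(1/t^2)$.

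\paragraph{Outline} Section~\ref{sec:setting} gives the algorithm and reviews earlier work. Section~\ref{sec:theory} contains the main results. Section~\ref{sec:examples} shows that they are sharp in two respects, Section~\ref{sec:applications} applies them, and Section~\ref{sec:discussion} lists what remains open. The Appendix completes the proofs.

\section{Setting and background}\label{sec:setting}

Let $x\in\R^d$, $y\in\R^m$ and $c\in\R^k$. As in \cite{BS}, let $f=f_c+f_d$ and $g=g_c+g_d$, with $f_c,g_c$ proper, convex and lower semicontinuous, and $f_d,g_d$ twice differentiable everywhere. The subdifferential of such a sum is $\partial f=\partial f_c+\nabla f_d$. For $v=(x,y)$ write
\[
h(v)=f(x)+g(y),\qquad r(v)=Ax+By-c,\qquad K=(A\ \ B),
\]
and split $h=h_c+h_d$ in the same way. A point $v$ is feasible if $v\in\dom h$ and $r(v)=0$. The Euclidean norm is $|\cdot|$, and $|z|_M^2=z^\top Mz$.

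Fix a penalty matrix $\Sigma\succ0$ and step size matrices $H_f,H_g\succeq0$ such that
\[
D_f=H_f+A^\top\Sigma A\succ0,\qquad D_g=H_g+B^\top\Sigma B\succ0 .
\]
Given $0<\sigma_0\le\sigma_1\le\cdots$ and $(x_0,y_0,u_0)\in\dom f\times\dom g\times\R^k$, the algorithm is
\begin{equation}\label{eq:admm}
\begin{aligned}
x_{t+1}&=\argmin_x\Big\{f_c(x)+\inner{x}{\nabla f_d(x_t)+A^\top u_t}+\tfrac{\sigma_t}{2}\big(|r(x,y_t)|_\Sigma^2+|x-x_t|_{H_f}^2\big)\Big\},\\
y_{t+1}&=\argmin_y\Big\{g_c(y)+\inner{y}{\nabla g_d(y_t)+B^\top u_t}+\tfrac{\sigma_{t+1}}{2}\big(|r(x_{t+1},y)|_\Sigma^2+|y-y_t|_{H_g}^2\big)\Big\},\\
u_{t+1}&=u_t+\sigma_{t+1}\Sigma\, r(x_{t+1},y_{t+1}).
\end{aligned}
\end{equation}
For $\sigma_t\equiv\sigma$ this is exactly Algorithm~1 of \cite{BS}, run with the matrices $\sigma\Sigma,\sigma H_f,\sigma H_g$. We pair the two updates that use $\sigma_t$, and measure distance in the norm defined by the algorithm:
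\[
v_t=(x_{t+1},y_t),\qquad \norm{v}^2=|x|_{D_f}^2+|y|_{D_g}^2 .
\]
The dual norm is $\norm{\cdot}_*$.

\subsection{Background and prior work}

\subsubsection{ADMM under restricted strong convexity}

Let $\tilde v=(\tilde x,\tilde y)$ be feasible, let $\tilde\xi=(\tilde\xi_x,\tilde\xi_y)\in\partial h(\tilde v)$, and put
\[
\mathcal E(v)=\alpha_f\min\{|x-\tilde x|^2,c_f|x-\tilde x|\}+\alpha_g\min\{|y-\tilde y|^2,c_g|y-\tilde y|\},
\]
where $\alpha_f,\alpha_g\ge0$ and $c_f,c_g\in(0,\infty]$. Barber and Sidky assume the RSC inequality
\begin{equation}\label{eq:rsc}
\inner{v-\tilde v}{\xi-\tilde\xi}\ge\mathcal E(v)-\tfrac\sigma2|r(v)|_\Sigma^2-\eps_{\rm RSC}^2\qquad\text{for all }v\in\dom h,\ \xi\in\partial h(v),
\end{equation}
and approximate optimality of the target: for some $\tilde u$,
\begin{equation}\label{eq:fosp}
|A^\top\tilde u+\tilde\xi_x|\le\min\{\tfrac{\alpha_fc_f}{2},\sqrt{\alpha_f}\,\eps_{\rm FOSP}\},\qquad
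|B^\top\tilde u+\tilde\xi_y|\le\min\{\tfrac{\alpha_gc_g}{2},\sqrt{\alpha_g}\,\eps_{\rm FOSP}\}.
\end{equation}
Suppose also that $\sigma_t\equiv\sigma$, $\sigma H_f\succeq\nabla^2f_d$ and $\sigma H_g\succeq\nabla^2g_d$. Their Theorem~1 states that the running averages satisfy
\begin{equation}\label{eq:BS}
\mathcal E(\bar x_T,\bar y_T)\le C/T+4\bar\eps^2,\qquad\text{where }\bar\eps^2=\eps_{\rm RSC}^2+\eps_{\rm FOSP}^2 .
\end{equation}
Their earlier result \cite{mocca} needed an inner loop. Evens, Latafat and Patrinos \cite{ELP} analyze the Chambolle--Pock method under weak Minty conditions. Like \eqref{eq:rsc}, these are inequalities for subgradients at infeasible pairs.

\subsubsection{Nonconvex ADMM without a smooth block}

The classical nonconvex theory requires one block to be smooth \cite{LP,WYZ}. One way to avoid this is to change the algorithm. Kong and Monteiro \cite{KM} damp the multiplier, Maia et al.\ \cite{MGMS} skip multiplier updates adaptively, and Yuan \cite{Yuan} smooths one block (see also \cite{BW}). These methods reach $\delta$-stationarity, in various senses, in $O(\delta^{-3})$ iterations. The undamped method with a multiplier update at every iteration is not covered; see the discussion in \cite{MGMS}.

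For the standard updates, the closest recent work is by Lin, Yang, Chen and Ma \cite{LYCM}. For a class of composite problems with a Lipschitz nonsmooth term, they prove convergence at a fixed penalty, with $O(\delta^{-2})$ complexity and, under the Kurdyka--{\L}ojasiewicz property, rates for the iterates. They assume a subtransversality property of the subgradient graphs, and show that convergence can fail when it is weakened. Xie, Yang and Li \cite{XYL} prove local convergence under strong variational sufficiency. Atenas and Solodov \cite{AS} show that bounded runs of related splitting methods with vanishing steps accumulate at stationary points.

\subsection{Preview of new results}

Our main estimate says that, over a block of about $\sigma$ iterations, ADMM decreases a Moreau envelope of the constrained objective up to an error $O(\sigma^{-2})$. It uses no RSC, Minty or graph subtransversality condition, and boundedness of the iterates is part of the conclusion. Convergence can then be deduced from the shape of the objective on the feasible set alone.

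\section{Convergence guarantee}\label{sec:theory}

\subsection{The constrained objective}

Let $F=h$ on the feasible set and $F=+\infty$ elsewhere. This is again a convex function plus $h_d$. Call $v$ stationary if $0\in\partial F(v)$, and define the slope
\[
\slope(v)=\inf\{\norm{\nu}_*:\nu\in\partial F(v)\},\qquad\inf\emptyset=+\infty .
\]

\begin{assumption}[Regularity]\label{asm:reg}\leavevmode
\begin{itemize}
\item[(a)] For some $\rho>0$, $-\rho D_f\preceq\nabla^2f_d\preceq\rho D_f$ on $\dom f$ and $-\rho D_g\preceq\nabla^2g_d\preceq\rho D_g$ on $\dom g$.
\item[(b)] (Slater's condition.) Some feasible point lies in the relative interior of $\dom h$.
\item[(c)] The sublevel sets of $F$ are bounded, and so is the set of stationary points.
\end{itemize}
\end{assumption}

Part (b) is automatic if $g$ is finite and $B$ is surjective. Part (c) is automatic if the feasible set is bounded. Subdifferentials of convex functions add when the relative interiors of their domains meet \cite[Theorem~23.8]{Rock}, so (b) gives
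\begin{equation}\label{eq:sumrule}
\partial F(v)=\partial h(v)+\{K^\top u:u\in\R^k\}\qquad\text{for feasible }v .
\end{equation}

\subsection{An error bound on the feasible set}

Let the target $\mathcal T$ be either a single point or the set of global minimizers of $F$, and put $\err(v)=\min_{v'\in\mathcal T}\norm{v-v'}$.

\begin{assumption}[Error bound]\label{asm:eb}
There are $\mu>0$, $\omega\in(0,\infty]$ and $\eps\ge0$ such that
\[
\slope(v)\ge\mu\min\{\err(v),\omega\}\qquad\text{for all feasible $v$ with }\err(v)>\eps .
\]
\end{assumption}

For $\eps=0$ and $\omega=\infty$ this is the usual subdifferential error bound, a close relative of the Polyak--{\L}ojasiewicz inequality \cite{DL,KNS}. Unlike RSC, it says nothing about infeasible points. It also restricts only the size of subgradients and not their direction, so it allows curved valleys and nonisolated minimizers.

\begin{proposition}[RSC implies the error bound]\label{prop:rsc}
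Suppose Assumption~\ref{asm:reg}(b) and \eqref{eq:fosp} hold, and that \eqref{eq:rsc} holds for feasible $v$. Let $\mu,\omega>0$ satisfy
\begin{equation}\label{eq:nondeg}
\mathcal E(v)\ge4\mu\min\{\norm{v-\tilde v}^2,\omega\norm{v-\tilde v}\}\qquad\text{for feasible }v .
\end{equation}
Then Assumptions~\ref{asm:reg}(c) and~\ref{asm:eb} hold, with $\mathcal T=\{\tilde v\}$ and $\eps=\max\{\bar\eps/\sqrt\mu,\ \bar\eps^2/(\mu\omega)\}$.
\end{proposition}

The proof is in Appendix~\ref{app:rsc}. Constants satisfying \eqref{eq:nondeg} exist if $\alpha_f,\alpha_g>0$. Since $A(x-\tilde x)=-B(y-\tilde y)$ on the feasible set, they also exist if $\alpha_f>0$ and $B$ is injective, or if $\alpha_g>0$ and $A$ is injective.

\subsection{Main results}

Fix $r_0<\infty$. Both theorems hold for every initial point with $|(x_0,y_0,u_0)|\le r_0$. The positive constants $\sigma_*,\gamma_*,C$ are constructed in the proof. They depend on the problem, on $\Sigma,H_f,H_g$ and on $r_0$, but not on $t$ or on the sequence $(\sigma_t)$.

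\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{asm:reg} and~\ref{asm:eb} hold. If $\sigma_0\ge\sigma_*$ and $0\le\sigma_{t+1}-\sigma_t\le\gamma_*$ for all $t$, then for all $t\ge1$,
\begin{equation}\label{eq:main}
\min\{\err(v_t)^2,\omega\err(v_t)\}\le C\Big[\exp\Big(-4\gamma_*\sum_{i=1}^t\frac1{\sigma_i}\Big)+\frac1{\sigma_t^2}\Big]+C_0\Big(1+\frac\rho\mu\Big)\eps^2,
\end{equation}
where $C_0$ is a universal constant. In particular:
\begin{itemize}
\item[(i)] If $\sigma_t\equiv\sigma$, the bracket equals $e^{-4\gamma_*t/\sigma}+\sigma^{-2}$.
\item[(ii)] If $\sigma_t=\sigma_0+\gamma t$ with $0<\gamma\le\gamma_*$, the bracket is at most $(1+\sigma_1^2)/(\gamma t)^2$. Moreover $\limsup_t\err(v_t)\le\eps$.
\end{itemize}
\end{theorem}

Without an error bound we measure progress by
\[
\Stat(v)=\inf_{v'}\big\{\norm{v-v'}+\rho^{-1}\slope(v')\big\},
\]
which is small exactly when $v$ is close to a feasible point with a small subgradient.

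\begin{theorem}\label{thm:stat}
Suppose Assumption~\ref{asm:reg} holds. If $\sigma_0\ge\sigma_*$ and $0\le\sigma_{t+1}-\sigma_t\le\rho$ for all $t$, then $(v_t)$ is bounded and, for all $T$,
\[
\sum_{t=1}^T\frac{\Stat(v_t)^2}{\sigma_t}\le C\Big(1+\sum_{t=1}^T\frac1{\sigma_t^3}\Big).
\]
If $\sum_t\sigma_t^{-3}<\infty$, then $\Stat(v_t)\to0$ and every limit point of $(v_t)$ is stationary.
\end{theorem}

For a constant penalty, the mean of $\Stat(v_t)^2$ over $T$ iterations is therefore at most $C(\sigma/T+\sigma^{-2})$. Taking $\sigma\asymp T^{1/3}$ gives an iterate with $\Stat(v_t)\le\delta$ within $O(\delta^{-3})$ iterations.

\paragraph{Comparison to related work}
Compared with \eqref{eq:BS}, Theorem~\ref{thm:main} replaces RSC by the weaker Assumption~\ref{asm:eb}, controls each iterate, and improves $1/t$ to $1/t^2$. Most of the gain in rate needs no change to the algorithm of \cite{BS}: for a large budget $T$, the constant penalty $\sigma=2\gamma_*T/\log T$ gives $O(T^{-2}\log^2T+\eps^2)$ at time $T$. Linearly growing penalties come from strongly convex optimization \cite{CP,Xu}. In that setting $t^{-2}$ is also the order of the lower bound of Ouyang and Xu \cite{OX}, whose examples have dimension growing with $t$. Theorem~\ref{thm:stat} has the same exponent as \cite{KM,MGMS,Yuan}, but with no damping, skipping or smoothing.

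Theorem~\ref{thm:main} does not contain every case of \eqref{eq:BS}. That bound needs neither Slater's condition, nor a lower bound on the Hessians, nor \eqref{eq:nondeg}, and it has no $\sigma^{-2}$ term. Section~\ref{sec:examples} shows that, once RSC is dropped, neither Slater's condition nor the $\sigma^{-2}$ term can be removed.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:stat}}\label{sec:proof}

Replacing $(A,B,c,u)$ by $(\Sigma^{1/2}A,\Sigma^{1/2}B,\Sigma^{1/2}c,\Sigma^{-1/2}u)$, we may assume $\Sigma=I$. Let $\mathcal L$ be the linear span of $r(\dom h)$. If $u\perp\mathcal L$, then $\inner{u}{Ax}$ is constant on $\dom f$ and $\inner{u}{By}$ is constant on $\dom g$. Projecting $u_0$ onto $\mathcal L$ therefore leaves $(v_t)$ unchanged, and we may assume $u_t\in\mathcal L$ for all $t$. In the proofs, $\lesssim$ and $O(\cdot)$ hide universal constants.

\paragraph{The potential function}
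We work in $\R^d\times\R^m\times\R^k$ and identify $u\in\R^k$ with $(0,0,u)$. Define
\[
Jv=(H_f^{1/2}x,\ H_g^{1/2}y,\ Ax),\qquad\eta_t=1/\sigma_t,\qquad w_t=\eta_tu_t,\qquad s_t=Jv_t+w_t .
\]
Since $\norm v^2=|Jv|^2+|By|^2$, we always have $|Jv|\le\norm v$, and $\norm v^2\le2|Jv|^2$ when $Kv=0$.

Let $\lambda=\theta/\rho$, where $\theta\in(0,1/4]$ is a small universal constant fixed in Appendix~\ref{app:block}. As Davis and Drusvyatskiy \cite{DD} did for subgradient methods, we use a Moreau envelope as a potential:
\[
\Phi(s)=\min_v\Big\{F(v)+\frac1{2\lambda}|s-Jv|^2\Big\}.
\]
The function $F+\rho|J\cdot|^2$ is convex, so this problem is strongly convex. Let $p(s)$ be its solution, $q(s)=s-Jp(s)$, and $F_*=\min F$. Then $\lambda^{-1}J^\top q(s)\in\partial F(p(s))$, and
\begin{equation}\label{eq:envelope}
\slope(p(s))\le\frac{|q(s)|}{\lambda},\qquad
\phi(s):=\lambda\big(\Phi(s)-F_*\big)=\lambda\big(F(p(s))-F_*\big)+\tfrac12|q(s)|^2 .
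\end{equation}
For a constant $U$ chosen below, set
\[
G_t=\frac{\eta_t}{\lambda}\norm{v_t-p(s_t)}^2,\qquad\Psi_t=\phi(s_t)+G_t,\qquad R_t^2=|q(s_t)|^2+G_t+U^2\eta_t^2 .
\]
By \eqref{eq:envelope}, $R_t^2\le2\Psi_t+U^2\eta_t^2$.

\paragraph{Blocks}
Suppose $\eta_0\le\lambda/8$ and $0\le\sigma_{t+1}-\sigma_t\le\gamma\le\rho$. Put $t_0=0$, and let $t_{j+1}$ be the first index with $\sum_{t_j<t\le t_{j+1}}\eta_t\ge\lambda/8$. Block $j$ consists of the indices $t_j<t\le t_{j+1}$. We have
\begin{equation}\label{eq:blocks}
\frac\lambda8\le\sum_{t_j<t\le t_{j+1}}\eta_t\le\frac\lambda4,\qquad
\eta_{t_{j+1}}\ge\Big(1-\frac{\gamma\lambda}4\Big)\eta_{t_j}\ge\frac{\eta_{t_j}}2 .
\end{equation}
The second claim holds because $1-\eta_{t_{j+1}}/\eta_{t_j}\le\gamma(t_{j+1}-t_j)\eta_{t_{j+1}}\le\gamma\lambda/4$.

\begin{lemma}[Descent over a block]\label{lem:block}
Under Assumption~\ref{asm:reg}, there are a universal constant $C_1\ge1$ and numbers $\ell$, $U$ and $\sigma_*\ge8/\lambda$ with the following property. If $\sigma_0\ge\sigma_*$ and $0\le\sigma_{t+1}-\sigma_t\le\rho$, then for every $j$ we have $\Psi_{t_j}\le\ell+1$ and
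\begin{align}
\norm{v_t-p(s_{t_j})}&\le C_1R_{t_j}\qquad\text{for all $t$ in block $j$},\label{eq:confine}\\
\Psi_{t_{j+1}}&\le\Psi_{t_j}-\tfrac1{36}R_{t_j}^2+C_1U^2\eta_{t_j}^2 .\label{eq:descent}
\end{align}
\end{lemma}

The lemma is proved in Appendix~\ref{app:block}. Its point is that the error $U^2\eta^2$ is paid once per block. Paying it at every iteration would give $\sigma^{-1}$ in place of $\sigma^{-2}$ in both theorems.

\paragraph{Proof of Theorem~\ref{thm:stat}}
The bound on $\Psi_{t_j}$ bounds $F(p(s_{t_j}))$ and $R_{t_j}$, so $(v_t)$ is bounded by \eqref{eq:confine}. For $t$ in block $j$, \eqref{eq:envelope} and \eqref{eq:confine} give $\Stat(v_t)\lesssim R_{t_j}$. Let $T$ lie in block $n$. Summing \eqref{eq:descent} yields
\[
\sum_{t=1}^T\eta_t\Stat(v_t)^2\lesssim\lambda\sum_{j=0}^nR_{t_j}^2\lesssim\lambda\Psi_0+\lambda U^2\sum_{j=0}^n\eta_{t_j}^2\lesssim\lambda(\Psi_0+U^2\eta_0^2)+U^2\sum_{t=1}^T\eta_t^3 .
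\]
The last step uses $\lambda\eta_{t_j}^2\le8\sum_{t_{j-1}<t\le t_j}\eta_t^3$ for $j\ge1$. If $\sum_t\eta_t^3<\infty$, then $R_{t_j}\to0$ and so $\Stat(v_t)\to0$. Limit points are then stationary because $\partial F$ has closed graph.\qed

\paragraph{Proof of Theorem~\ref{thm:main}}
Assumption~\ref{asm:eb} implies
\begin{equation}\label{eq:eb2}
\slope(v)<\mu\omega\quad\Longrightarrow\quad\err(v)\le\max\{\eps,\slope(v)/\mu\}.
\end{equation}
Hence, for either type of target, each point of $\mathcal T$ is within $\eps$ of a global minimizer. Define
\[
Q=\max\Big\{\Big(1+\frac1{\lambda\mu}\Big)^2,\ \frac{\ell+1}{(\lambda\mu\omega)^2}\Big\},\qquad a=\frac1{36Q},\qquad\gamma_*=\min\{\rho,a/\lambda\}.
\]
Fix $j$ and write $s=s_{t_j}$, $p=p(s)$, $q=q(s)$. If $|q|<\lambda\mu\omega$, then \eqref{eq:envelope} and \eqref{eq:eb2} give a global minimizer $v_*$ with $\norm{p-v_*}\le2\eps+|q|/(\lambda\mu)$. Therefore
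\[
\phi(s)\le\tfrac12|s-Jv_*|^2\le Q|q|^2+4\eps^2 .
\]
If $|q|\ge\lambda\mu\omega$, then $\phi(s)\le\ell+1\le Q|q|^2$. In both cases $\Psi_{t_j}\le QR_{t_j}^2+4\eps^2$, and \eqref{eq:descent} gives
\[
\Psi_{t_{j+1}}-4\eps^2\le(1-a)(\Psi_{t_j}-4\eps^2)+C_1U^2\eta_{t_j}^2 .
\]
By \eqref{eq:blocks}, $\eta_{t_{j+1}}^2\ge(1-a/2)\eta_{t_j}^2$. Induction on $j$ then shows
\begin{equation}\label{eq:Psi}
\Psi_{t_j}\le4\eps^2+(1-a)^j\Psi_0+\frac{2C_1}{a}U^2\eta_{t_j}^2 .
\end{equation}

To pass from $\Psi$ to distance, put $\psi(e)=\min\{e^2,\omega e\}$. We claim that
\begin{equation}\label{eq:growth}
\psi(\err(p))\le4\eps^2+4\big(F(p)-F_*\big)/\mu .
\end{equation}
This is the standard Ekeland argument from an error bound to growth (cf.\ \cite{DL}). We may assume $e:=\err(p)>2\eps$. Take $0<b<\mu\min\{e/2,\omega\}$ and let $p'$ minimize $F+b\norm{\cdot-p}$. Then $\slope(p')\le b$, so $\err(p')\le e/2$ by \eqref{eq:eb2}. Thus $F(p)-F_*\ge b\norm{p-p'}\ge be/2$. Letting $b$ increase to its upper limit proves \eqref{eq:growth}.

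For $t$ in block $j$, \eqref{eq:confine}, \eqref{eq:growth} and \eqref{eq:envelope} give
\[
\psi(\err(v_t))\le4\psi(\err(p))+4C_1^2R_{t_j}^2\lesssim\eps^2+(1+\rho/\mu)\Psi_{t_j}+U^2\eta_{t_j}^2 .
\]
By \eqref{eq:blocks}, $\eta_{t_j}\le2\eta_t$ and $\sum_{i=1}^t\eta_i\le(j+1)\lambda/4$. The latter implies $(1-a)^j\lesssim\exp(-4\gamma_*\sum_{i=1}^t\eta_i)$. Inserting \eqref{eq:Psi} proves \eqref{eq:main}, with $C\asymp(1+\rho/\mu)(\ell+1+QU^2)$.

In case (ii), $\sum_{i=1}^t\eta_i\ge\gamma^{-1}\log(\sigma_t/\sigma_1)$, so the exponential term is at most $\sigma_1^2/\sigma_t^2$. Finally, by Theorem~\ref{thm:stat} the iterates are bounded and their limit points are stationary. Stationary points have error at most $\eps$ by \eqref{eq:eb2}.\qed

\paragraph{Explicit constants for Lipschitz $g$}
Suppose $B=-I$, $\Sigma=I$, $H_g=0$ and $\omega=\infty$, and let $g_c,g_d$ be Lipschitz on $\R^m$ with constants summing to $U$. The remark at the end of Appendix~\ref{app:block} shows that \eqref{eq:confine} and \eqref{eq:descent} then hold with this $U$ and with $\sigma_*\asymp\rho$. The proof above no longer uses $\ell$, and gives the dimension-free values
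\[
\gamma_*\asymp\frac{\rho}{(1+\rho/\mu)^2},\qquad C\asymp(1+\rho/\mu)\Psi_0+(1+\rho/\mu)^3U^2 .
\]

\section{Examples: sharpness of the guarantee}\label{sec:examples}

Both propositions in this section are proved in Appendix~\ref{app:examples}.

\subsection{The term $\sigma^{-2}$}

Identify $\R^2$ with $\mathbb C$. Let $x=(z,\zeta)\in\mathbb C^2$ and $y\in\mathbb C$, let $g$ be the indicator function of $\{0\}$, and take
\begin{equation}\label{eq:example}
f_c(x)=|\zeta-z^2|+|z|^2,\qquad f_d(x)=-\tfrac32|z|^2,\qquad r(x,y)=\zeta-y .
\end{equation}
Use $\Sigma=I$, $|x|_{H_f}^2=|z|^2$ and $H_g=0$, so that $\norm\cdot$ is Euclidean. On the feasible set, $F=\frac12|z|^2$. Thus Assumptions~\ref{asm:reg} and~\ref{asm:eb} hold with $\rho=3$, $\mathcal T=\{0\}$, $\mu=1$, $\omega=\infty$ and $\eps=0$.

\begin{proposition}\label{prop:orbit}
Consider \eqref{eq:example} with any constant penalty $\sigma\ge4$.
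\begin{itemize}
\item[(i)] For some initial point of norm at most $2$, we have $\err(v_t)\ge1/\sigma$ and $\Stat(v_t)\ge1/(3\sigma)$ for all $t$.
\item[(ii)] If \eqref{eq:rsc} holds at $\tilde v=0$, then $\eps_{\rm RSC}^2\ge1/(2\sigma)$.
\end{itemize}
\end{proposition}

By (i), a single problem attains the order $\sigma^{-2}$ in both theorems, for all large $\sigma$. By (ii), Theorem~\ref{thm:main} cannot be obtained by first verifying RSC with a larger penalty. In this example, a bound that contains the term $\eps_{\rm RSC}^2$ is of order at least $1/\sigma$, while the true order is $1/\sigma^2$.

\subsection{Slater's condition}

Now let $x=(z,\zeta)\in\R^2$ and $y\in\R$, and let $f$ be the indicator function of $\{\zeta\ge z^4\}$. Define $g,r,\Sigma,H_f,H_g$ as above. The only feasible point is $0$, so all our assumptions except Assumption~\ref{asm:reg}(b) hold, with $\eps=0$ and $\omega=\infty$.

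\begin{proposition}\label{prop:slater}
From $x_0=(1,1)$ and $y_0=u_0=0$, every constant penalty gives $\err(v_t)^2\ge1/(8t+9)$ for all $t$.
\end{proposition}

So \eqref{eq:main} fails for this problem, since with $\sigma=T^{3/4}$ it would give $\err(v_T)^2=O(T^{-3/2})$.

\section{Applications: quantile regression and CT imaging}\label{sec:applications}

\paragraph{Sparse quantile regression}
In \cite[Section~4]{BS}, $A$ is an $n\times d$ design matrix, $B=-I$, $\Sigma=I$, $H_g=0$ and $D_f=\norm A_{\rm op}^2I$. The function $g$ is the quantile loss, and $f$ is a logarithmic penalty restricted to a ball. Assumption~\ref{asm:reg} holds for all data, so Theorem~\ref{thm:stat} needs no statistical model.

For an $s_*$-sparse signal $\tilde x$, and under the model and tuning conditions stated there, \cite[Proposition~1]{BS} gives \eqref{eq:rsc} and \eqref{eq:fosp} with probability at least $1-(nd)^{-1}$. At $\sigma=1$ the parameters are $\alpha_f\asymp1$, $c_f=1$ and $\bar\eps^2=O(s_*\log(nd)/n)=O(1)$, and $\nabla^2f_d=O(1)$. Our Proposition~\ref{prop:rsc} then applies with $\rho\asymp\mu\asymp\norm A_{\rm op}^{-2}$ and $\omega\asymp\norm A_{\rm op}$. Theorem~\ref{thm:main}(ii) yields, for a data-dependent $C$,
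\[
\min\{|x_{t+1}-\tilde x|^2,|x_{t+1}-\tilde x|\}\le C/t^2+O\big(s_*\log(nd)/n\big).
\]

\paragraph{Spectral CT}
For the CT likelihood of \cite[Section~5]{BS}, RSC was checked only numerically. Constrain the material fractions to $[0,1]$ through $f_c$, and add a total variation penalty to $g_c$ by appending the image gradient to $y$. Both $f$ and $g$ are then nonsmooth. Since $g$ is finite, $B=-I$ and the feasible set is bounded, Assumption~\ref{asm:reg}(b,c) holds.

The term $g_d$ is a linear combination of functions $\log\sum_iS_i\operatorname{qexp}(\inner{a_i}{y})$ with $S_i\ge0$. Here $\operatorname{qexp}(t)$ equals $e^t$ for $t\le0$ and $1+t+t^2/2$ for $t\ge0$. Its first two derivatives lie between $0$ and $\operatorname{qexp}$, so $\nabla^2g_d$ is bounded and Assumption~\ref{asm:reg}(a) holds. Theorem~\ref{thm:stat} therefore applies to every data set.

\section{Discussion}\label{sec:discussion}

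With a large penalty, ADMM behaves over long blocks like a descent method for the constrained objective, with an error of exact order $\sigma^{-2}$. This lets an error bound on the feasible set replace RSC, and gives guarantees for the iterates themselves.

Several questions remain. The thresholds $\sigma_*$ and $\gamma_*$ depend on quantities that are usually unknown, so an adaptive rule would be useful. We have not optimized the dependence on $\rho/\mu$, including the factor in front of $\eps^2$ at finite $t$. We also have not treated stochastic gradients, which Barber and Sidky raise as a further question.

\appendix
\section{Additional details and proofs}

\subsection{Proof of Proposition~\ref{prop:rsc}}\label{app:rsc}

Let $v$ be feasible and $\nu\in\partial F(v)$. By \eqref{eq:sumrule}, $\nu=\xi+K^\top u$ with $\xi\in\partial h(v)$. Since $K(v-\tilde v)=0$,
\[
\inner{\nu}{v-\tilde v}=\inner{\xi-\tilde\xi}{v-\tilde v}+\inner{\tilde\xi+K^\top\tilde u}{v-\tilde v}.
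\]
The first term is at least $\mathcal E(v)-\eps_{\rm RSC}^2$. By \eqref{eq:fosp} and Young's inequality, the second is at least $-\frac12\mathcal E(v)-\eps_{\rm FOSP}^2$. If $e=\norm{v-\tilde v}>\eps$, then $\bar\eps^2\le\mu\min\{e^2,\omega e\}$, so \eqref{eq:nondeg} gives
\begin{equation}\label{eq:radial}
\inner{\nu}{v-\tilde v}\ge\mu\min\{e^2,\omega e\}.
\end{equation}
This proves Assumption~\ref{asm:eb} and bounds the set of stationary points.

For the sublevel sets, fix $e_0>\eps$ and let $v\in\ri\dom F$ with $e>e_0$. The segment $(\tilde v,v]$ lies in $\ri\dom F$, where $F$ is locally Lipschitz and $\partial F$ is nonempty. Integrating \eqref{eq:radial} along this segment gives
\[
F(v)\ge\min_{\norm{v'-\tilde v}\le e_0}F(v')+\mu\min\{e_0,\omega\}(e-e_0).
\]
A closed convex function is continuous along segments that start in the relative interior of its domain \cite[Theorem~7.5]{Rock}. So the bound extends to all $v\in\dom F$ with $e>e_0$.\qed

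\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

We keep the notation and reductions of Section~\ref{sec:proof}. In this subsection the implied constants do not depend on $\theta$.

\subsubsection{Two basic inequalities}

For $t\ge1$ define
\[
\Delta_t=\big(H_f^{1/2}(x_{t+1}-x_t),\ H_g^{1/2}(y_t-y_{t-1}),\ r(v_t)\big).
\]
Then $\inner{u}{r(v_t)}=\inner{u}{\Delta_t}$ for $u\in\R^k$. The $u$ update gives $\Delta_t=J(v_t-v_{t-1})+\eta_t(u_t-u_{t-1})$, that is,
\begin{equation}\label{eq:Delta}
\Delta_t=s_t-s_{t-1}+e_t,\qquad e_t=(\sigma_t-\sigma_{t-1})\eta_tw_{t-1},\qquad|e_t|\le\rho\eta_t|w_{t-1}| .
\end{equation}
The optimality conditions for $x_{t+1}$ and $y_t$ together read
\begin{equation}\label{eq:opt}
-\nabla h_d(v_{t-1})-K^\top u_t-\sigma_tJ^\top\Delta_t\in\partial h_c(v_t).
\end{equation}
For $v\in\dom h$, two Taylor expansions at $v_{t-1}$ give
\[
h_d(v_t)-h_d(v)\le\inner{\nabla h_d(v_{t-1})}{v_t-v}+\tfrac\rho2\big(\norm{v-v_{t-1}}^2+\norm{v_t-v_{t-1}}^2\big).
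\]
Add the subgradient inequality from \eqref{eq:opt} and multiply by $\eta_t$. For all $v\in\dom h$, feasible or not, we obtain
\begin{equation}\label{eq:step}
\eta_t\big[h(v_t)-h(v)\big]\le\inner{\Delta_t}{Jv-s_t}+\inner{w_t}{r(v)}+\tfrac{\rho\eta_t}2\big(\norm{v-v_{t-1}}^2+\norm{v_t-v_{t-1}}^2\big).
\end{equation}
This is a function-value form of the proximal point inequality used in \cite{HY,BS}.

Next, by \eqref{eq:sumrule}, for each $s$ there is a multiplier $\hat u(s)$ with
\begin{equation}\label{eq:kkt}
\lambda^{-1}J^\top q(s)-K^\top\hat u(s)\in\partial h(p(s)).
\end{equation}
Projecting onto $\mathcal L$ preserves this inclusion, so we take $\hat u(s)\in\mathcal L$. For $v\in\dom h$, \eqref{eq:kkt} gives
\begin{align}
h(v)+\inner{\hat u(s)}{r(v)}+\tfrac\rho2\norm{v-p(s)}^2&\ge F(p(s))+\lambda^{-1}\inner{q(s)}{Jv-Jp(s)}\label{eq:lower1}\\
&\ge\Phi(s)-\tfrac1{2\lambda}|s-Jv|^2 .\label{eq:lower2}
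\end{align}
The second line follows by expanding $|s-Jv|^2=|q(s)-(Jv-Jp(s))|^2$.

We also need $p$ to be Lipschitz. Put $v=p(s)-p(s')$, so $Kv=0$. Convexity of $F+\frac\rho2\norm\cdot^2$ gives $\inner{q(s)-q(s')}{Jv}\ge-\theta\norm v^2\ge-\frac12|Jv|^2$. Hence $|Jv|\le2|s-s'|$, and
\begin{equation}\label{eq:lip}
\norm{p(s)-p(s')}\le3|s-s'| .
\end{equation}

\subsubsection{Bounding the multipliers}

The next lemma is the usual way of bounding multipliers through a Slater point, as in \cite{KM,MGMS}.

\begin{lemma}\label{lem:mult}
For each $\bar r<\infty$ there are $U,\kappa<\infty$, independent of $(\sigma_t)$, such that $|\hat u(s)|\le U$ whenever $|s|\le\bar r$, and
\begin{equation}\label{eq:w}
|w_t|\le U\eta_t+\kappa|\Delta_t|
\end{equation}
whenever $t\ge1$ and $|s_t|,\norm{v_t},\norm{v_{t-1}}\le\bar r$.
\end{lemma}

\begin{proof}
Affine maps commute with taking relative interiors \cite[Theorem~6.6]{Rock}, so $r(\dom h)$ contains a neighborhood of $0$ in $\mathcal L$. Take preimages of small positive and negative multiples of a basis of $\mathcal L$, together with one feasible point. This gives a finite set $V\subset\dom h$ and $b>0$ such that each $u\in\mathcal L$ has some $v\in V$ with $\inner{u}{r(v)}\le-b|u|$.

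Use such a $v$ for $u=\hat u(s)$ in \eqref{eq:lower1}, and for $u=w_t$ in \eqref{eq:step}. We get
\begin{align*}
b|\hat u(s)|&\le h(v)-F_*+\lambda^{-1}|q(s)|\,\norm{v-p(s)}+\tfrac\rho2\norm{v-p(s)}^2,\\
b|w_t|&\le\eta_t\big[h(v)-h(v_t)+\tfrac\rho2\norm{v-v_{t-1}}^2+\tfrac\rho2\norm{v_t-v_{t-1}}^2\big]+|Jv-s_t|\,|\Delta_t| .
\end{align*}
The claims follow, because $V$ is finite, $p$ is Lipschitz, and $h$ is bounded below on bounded sets.
\end{proof}

\subsubsection{The iterates stay close during a block}

In the next two lemmas we fix a block and relabel the indices $t_j,\dots,t_{j+1}$ as $0,\dots,N$. Write
\[
p=(\hat x,\hat y)=p(s_0),\qquad q=q(s_0),\qquad R=R_0,\qquad\tau=\sum_{t=1}^N\eta_t .
\]
By \eqref{eq:blocks}, $\lambda/8\le\tau\le\lambda/4$ and $\lambda/8\le N\eta_0\le\lambda/2$.

\begin{lemma}\label{lem:confine}
Suppose $|\hat u(s_0)|\le U$. If $\theta$ is small enough, then
\[
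\max_{1\le t\le N}\big(\norm{v_t-p}+|s_t-Jp|\big)\lesssim R,\qquad\sum_{t=1}^N|\Delta_t|^2\lesssim R^2 .
\]
\end{lemma}

\begin{proof}
Put $m_t=\norm{v_t-p}+|s_t-Jp|$ and $M=R+\max_{1\le t\le N}m_t$. For $0\le t\le N$ we have $|w_t|\le m_t$ and $|s_t-Jp|\le M$. The term $G_0$ in $R^2$ ensures that $\eta_0m_0^2\le2\lambda R^2$. Hence, using Cauchy--Schwarz for the second bound,
\begin{equation}\label{eq:errors}
\rho\sum_{t=1}^N\eta_tm_{t-1}^2\lesssim\theta M^2,\qquad\sum_{t=1}^N|e_t|\le\rho\sum_{t=1}^N\eta_tm_{t-1}\lesssim\theta M .
\end{equation}
By \eqref{eq:Delta}, all partial sums of the $\Delta_t$ are then $O(M)$. Summation by parts gives, for real weights $b_t$ and $1\le n\le N$,
\begin{equation}\label{eq:abel}
\Big|\sum_{t=1}^nb_t\Delta_t\Big|\lesssim M\Big(|b_n|+\sum_{t=1}^{n-1}|b_{t+1}-b_t|\Big).
\end{equation}
Now sum \eqref{eq:step}, using \eqref{eq:Delta}, \eqref{eq:errors} and the identity
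\[
2\inner{s_t-s_{t-1}}{Jv-s_t}=|s_{t-1}-Jv|^2-|s_t-Jv|^2-|s_t-s_{t-1}|^2 .
\]
For $0\le i\le n\le N$ and $v\in\dom h$ with $\norm{v-p}\le M$, the result is
\begin{multline}\label{eq:sum}
\sum_{t=i+1}^n\eta_t\big[h(v_t)-h(v)\big]+\frac12|s_n-Jv|^2+\frac12\sum_{t=i+1}^n|s_t-s_{t-1}|^2\\
\le\frac12|s_i-Jv|^2+\sum_{t=i+1}^n\inner{w_t}{r(v)}+O(\theta M^2).
\end{multline}

Set $S^2=RM+\theta M^2$, so that $R\le S$ and $\theta M\le S$. By \eqref{eq:lower1} at $s_0$, and \eqref{eq:abel} with $b_t=\eta_t$,
\[
\sum_{t=1}^n\eta_t\big[h(v_t)-h(p)\big]\ge-\frac\tau\lambda|q|M-O(U\eta_0M)-\frac{\rho\tau}2M^2\ge-O(S^2).
\]
Taking $i=0$ and $v=p$ in \eqref{eq:sum} therefore gives
\begin{equation}\label{eq:S}
|s_n-Jp|^2+\sum_{t=1}^n|\Delta_t|^2\lesssim S^2\qquad(1\le n\le N).
\end{equation}

It remains to bound $\norm{v_t-p}$ for $1\le t\le N$. Let $Ly=(0,H_g^{1/2}y,-By)$, so that $|Ly|=|y|_{D_g}$. Put
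\[
z=s_t-\Delta_t-Jp=\big(H_f^{1/2}(x_t-\hat x),\ H_g^{1/2}(y_{t-1}-\hat y),\ w_t-B(y_t-\hat y)\big)
\]
and $\hat z=(0,q_2/\lambda,\hat u(s_0))$, where $q_2$ is the second component of $q$. The $y$ components of \eqref{eq:opt} and \eqref{eq:kkt} are
\[
\sigma_tL^\top\big[z-L(y_t-\hat y)\big]-\nabla g_d(y_{t-1})\in\partial g_c(y_t),\qquad L^\top\hat z-\nabla g_d(\hat y)\in\partial g_c(\hat y).
\]
Monotonicity of $\partial g_c$ and Assumption~\ref{asm:reg}(a) give
\[
|L(y_t-\hat y)|\le|z|+\eta_t|\hat z|+\rho\eta_tm_{t-1}\lesssim S,
\]
by \eqref{eq:S}, the bound $\eta_t|\hat z|\le2R$, and \eqref{eq:errors}. Moreover $H_f^{1/2}(x_{t+1}-\hat x)$ is the first component of $s_t-Jp$, and $A(x_{t+1}-\hat x)=r(v_t)-B(y_t-\hat y)$ with $|r(v_t)|\le|\Delta_t|$. So $\norm{v_t-p}\lesssim S$.

We have shown that $M^2\lesssim RM+\theta M^2$. For small $\theta$ this gives $M\lesssim R$, and then $S\lesssim R$.
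\end{proof}

\subsubsection{Descent over a block}

We now compare the iterates both with $p$ and with every earlier iterate of the block. Using earlier iterates as comparison points is a known device for the last iterate of the subgradient method \cite{SZ}. Here those points are infeasible, but their residuals telescope.

\begin{lemma}\label{lem:descent}
Suppose $|\hat u(s_0)|,|\hat u(s_N)|\le U$, that \eqref{eq:w} holds for $1\le t\le N$, and that $(1+\kappa^2)\eta_0\le\theta^2\lambda$. If $\theta$ is small enough, then $\Psi_N\le\Psi_0-R^2/36+O(U^2\eta_0^2)$.
\end{lemma}

\begin{proof}
Put $W=\theta R^2+U\eta_0R$, and recall from the last proof that $M\lesssim R$. By \eqref{eq:w}, Cauchy--Schwarz and $1/N\le8\eta_0/\lambda$,
\begin{equation}\label{eq:wbar}
\frac1N\sum_{t=1}^N|w_t|\lesssim U\eta_0+\frac{\kappa R}{\sqrt N}\lesssim U\eta_0+\theta R .
\end{equation}
Apply \eqref{eq:sum} with $n=N$ and $v=v_i$, and average over $i=1,\dots,N$. Since $s_i-Jv_i=w_i$, the averaged right side is
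\[
\frac1{2N}\sum_{i=1}^N|w_i|^2+\frac1N\sum_{t=1}^N\Big\langle w_t,\sum_{i=1}^{t-1}\Delta_i\Big\rangle+O(\theta R^2).
\]
This is $O(W)$ by \eqref{eq:wbar}, because each $w_i$ and each partial sum of the $\Delta_i$ is $O(R)$. Adding \eqref{eq:sum} with $i=0$, $n=N$ and $v=p$ gives
\begin{equation}\label{eq:combined}
\sum_{t=1}^N\beta_th(v_t)-\tau F(p)+\frac12|s_N-Jp|^2+\frac1{2N}\sum_{t=1}^N|s_N-Jv_t|^2\le\frac12|q|^2+O(W),
\end{equation}
where
\[
\beta_t=\eta_t\Big(1+\frac{t-1}N\Big)-\frac1N\sum_{i=t+1}^N\eta_i .
\]
These weights sum to $\tau$. Since $\eta_t$ is nonincreasing, they satisfy $0\le\beta_t\le2\eta_0\le\lambda/N$ and have total variation $O(\eta_0)$. So $|\sum_t\beta_t\Delta_t|\lesssim\eta_0R$ by \eqref{eq:abel}.

By Lemma~\ref{lem:confine} and \eqref{eq:lip}, $\norm{v_t-p(s_N)}\lesssim R$ for $1\le t\le N$. Apply \eqref{eq:lower2} with $s=s_N$ and $v=v_t$, and sum with the weights $\beta_t$:
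\begin{align*}
\sum_{t=1}^N\beta_th(v_t)+\frac1{2N}\sum_{t=1}^N|s_N-Jv_t|^2&\ge\tau\Phi(s_N)-\Big\langle\hat u(s_N),\sum_{t=1}^N\beta_t\Delta_t\Big\rangle-O(\theta R^2)\\
&\ge\tau\Phi(s_N)-O(W).
\end{align*}
The definition of $\Phi$ also gives $\frac12|s_N-Jp|^2\ge\lambda[\Phi(s_N)-F(p)]$. Substituting both bounds into \eqref{eq:combined},
\[
(\tau+\lambda)\big[\Phi(s_N)-F(p)\big]\le\tfrac12|q|^2+O(W).
\]
As $\tau\ge\lambda/8$, it follows that $\lambda[\Phi(s_N)-F(p)]\le\frac49|q|^2+O(W)$. On the other hand $\lambda[\Phi(s_0)-F(p)]=\frac12|q|^2$. Finally, $G_N\lesssim(\eta_0/\lambda)R^2\le W$. Therefore
\[
\Psi_N-\Psi_0\le-\tfrac1{18}|q|^2-G_0+O(W)\le-\tfrac1{18}(R^2-U^2\eta_0^2)+O(\theta R^2+U\eta_0R).
\]
Taking $\theta$ small and applying Young's inequality to $U\eta_0R$ completes the proof.
\end{proof}

\subsubsection{Choosing the constants}

Fix $\theta$ so that Lemmas~\ref{lem:confine} and~\ref{lem:descent} hold, and let $C_1\ge1$ bound their implied constants. We return to the original indices.

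\paragraph{The level $\ell$}
The point $x_1$ minimizes $\eta_0f_c(x)+\frac12|x|_{D_f}^2+\inner{b}{x}$, where $b$ is bounded uniformly over $\eta_0\le\lambda/8$ and the allowed initial points. Comparing with one fixed point of $\dom f$, and using an affine minorant of $f_c$, shows that $x_1$ is uniformly bounded. Hence so are $v_0$, $s_0$ and $\Psi_0$.

If $q(s)=0$, then $p(s)$ is stationary and $s=Jp(s)$. By Assumption~\ref{asm:reg}(c), the continuous function $\phi$ is bounded on the set of such $s$. Choose $\ell$ so that $\Psi_0\le\ell$ always, and $\phi(s)\le\ell-1$ whenever $q(s)=0$.

The sublevel sets of $\phi$ are compact by \eqref{eq:envelope}. So there is $\chi\in(0,\frac12]$ such that $|q(s)|^2\ge\chi$ whenever $\ell-\frac12\le\phi(s)\le\ell+1$. If $\Psi_t\ge\ell$, then either $G_t\ge\frac12$ or $\phi(s_t)\ge\ell-\frac12$. Thus
\begin{equation}\label{eq:barrier}
\ell\le\Psi_t\le\ell+1\quad\Longrightarrow\quad R_t^2\ge\chi .
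\end{equation}

\paragraph{The constants $U$ and $\sigma_*$}
Consider all pairs $(v,s)$ for which
\[
\norm{v-p(s')}+|s-Jp(s')|\le C_1\sqrt{2\ell+3}\qquad\text{for some $s'$ with }\phi(s')\le\ell+1 .
\]
They form a bounded set, which contains $(p(s'),s')$ for each such $s'$. Let $\bar r$ bound $\norm v$ and $|s|$ on this set, and also bound $\norm{v_0}$. Take $U,\kappa$ from Lemma~\ref{lem:mult} for this $\bar r$, and set
\[
\sigma_*=\max\Big\{\frac{1+\kappa^2}{\theta^2\lambda},\ 6U\sqrt{C_1/\chi}\Big\}.
\]
For $\sigma_0\ge\sigma_*$ we have $\eta_0\le\lambda/16$ and $U^2\eta_t^2\le C_1U^2\eta_t^2\le\chi/36\le1$.

\paragraph{Induction over blocks}
Suppose $\Psi_{t_j}\le\ell+1$ and $\norm{v_{t_j}}\le\bar r$, as holds for $j=0$. Then $|\hat u(s_{t_j})|\le U$ and $R_{t_j}^2\le2\ell+3$. Lemma~\ref{lem:confine} gives \eqref{eq:confine}, and shows that $\norm{v_t},|s_t|\le\bar r$ throughout block $j$. By Lemma~\ref{lem:mult}, the hypotheses of Lemma~\ref{lem:descent} hold, and \eqref{eq:descent} follows.

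If $\Psi_{t_j}\le\ell$, then \eqref{eq:descent} gives $\Psi_{t_{j+1}}\le\ell+1$. Otherwise \eqref{eq:barrier} and \eqref{eq:descent} give $\Psi_{t_{j+1}}\le\Psi_{t_j}$. This closes the induction and proves Lemma~\ref{lem:block}.\qed

\paragraph{Remark}
Let $B=-I$ and $H_g=0$, and let $g_c,g_d$ be Lipschitz with constants summing to $U$. Then \eqref{eq:opt} and \eqref{eq:kkt} give $u_t\in\partial g_c(y_t)+\nabla g_d(y_{t-1})$ for $t\ge1$, and show that $\hat u(s)$ is a subgradient of $g$. So Lemma~\ref{lem:mult} holds globally with $\kappa=0$. Lemmas~\ref{lem:confine} and~\ref{lem:descent} then apply to every block once $\sigma_0\ge\rho/\theta^3$.

\subsection{Proofs for the examples}\label{app:examples}

\paragraph{Proof of Proposition~\ref{prop:orbit}}
We can write
\[
f_c(z,\zeta)=\max_{|n|\le1}\big\{\operatorname{Re}(\bar n\zeta)+|z|^2-\operatorname{Re}(\bar nz^2)\big\}.
\]
This is a maximum of convex functions, so $f_c$ is convex. Each maximizing $n\in\mathbb C$ gives a subgradient $(2z-2n\bar z,\ n)$.

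(i) Define $\varphi\in(0,\pi/2)$, $b\in\mathbb C$ and $\varrho>0$ by
\[
1-\cos\varphi=\frac{3}{2(\sigma+2)(\sigma+3)},\qquad2b=\sigma+2-(\sigma+3)e^{-i\varphi},\qquad\varrho^2=\frac{4\cos\varphi}{\sigma(\sigma+3)} .
\]
Then $|2b|^2=1+2(\sigma+2)(\sigma+3)(1-\cos\varphi)=4$, and $1/\sigma\le\varrho\le2/\sigma$. For integers $t$ put
\[
n_t=be^{2i\varphi t},\qquad z_t=\varrho e^{i\varphi t},\qquad u_t=-n_t,\qquad\zeta_t=(u_t-u_{t-1})/\sigma,\qquad y_t=0 .
\]
This sequence satisfies the $y$ and $u$ updates. Using $z_t^2=\varrho^2\bar b\,n_t$ and $2e^{i\varphi}\cos\varphi=1+e^{2i\varphi}$, we compute
\[
\zeta_t-z_t^2=\Big[\frac{e^{-2i\varphi}-1}{\sigma}-\varrho^2\bar b\Big]n_t=\frac2\sigma\Big[\cos2\varphi-\frac{\sigma+2}{\sigma+3}\cos\varphi\Big]n_t .
\]
The last bracket is nonnegative, since $\cos2\varphi\ge1-4(1-\cos\varphi)\ge\frac{\sigma+2}{\sigma+3}$ for $\sigma\ge4$. Hence $n_t$ attains the maximum defining $f_c(z_t,\zeta_t)$. As $n_t\bar z_t=bz_t$, the $x$ update is satisfied provided
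\[
(2-2b)z_{t+1}-3z_t+\sigma(z_{t+1}-z_t)=0,\qquad n_{t+1}+u_t+\sigma\zeta_{t+1}=0 .
\]
These equations hold by the definitions of $b$ and $\zeta_{t+1}$. So the sequence is a run of \eqref{eq:admm}, and its initial point has norm at most $2$. Along it, $\err(v_t)\ge\varrho$ and $\Stat(v_t)\ge\inf_{z'}\{|z_{t+1}-z'|+|z'|/3\}=\varrho/3$.

(ii) Since $f(z,\zeta)=|\zeta|+O(|z|^2)$, we must have $\tilde\xi_x=(0,n)$ with $|n|\le1$. Take $y=0$ and $x=(z,z^2)$. There $-n$ attains the maximum defining $f_c$, so $\xi_x=(-z+2n\bar z,-n)\in\partial f(x)$. The left side of \eqref{eq:rsc} is $\inner{x}{\xi_x-\tilde\xi_x}=-|z|^2$. Hence $\eps_{\rm RSC}^2\ge|z|^2-\frac\sigma2|z|^4$, and we take $|z|^2=1/\sigma$.\qed

\paragraph{Proof of Proposition~\ref{prop:slater}}
With $w_t=u_t/\sigma$, the point $x_{t+1}$ is the projection of $(z_t,-w_t)$ onto $\{\zeta\ge z^4\}$. By induction, $z_t>0$, $w_t\ge0$ and
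\[
w_{t+1}=w_t+z_{t+1}^4,\qquad z_t=z_{t+1}+4z_{t+1}^3w_{t+1}.
\]
Therefore $z_t^2-z_{t+1}^2\ge8z_{t+1}^4w_{t+1}\ge w_{t+1}^2-w_t^2$, which gives $w_t\le1$ for all $t$. It follows that
\[
z_t^{-2}\ge z_{t+1}^{-2}(1+4z_{t+1}^2)^{-2}\ge z_{t+1}^{-2}-8 .
\]
Hence $\err(v_t)^2\ge z_{t+1}^2\ge1/(8t+9)$.\qed

\end{document}
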